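# THOMPSON SAMPLING ON MANY BERNOULLI ARMS IS DOMINATED BY A MINIMAX-RATE ALGORITHM AT SUPERLINEAR POLYNOMIAL HORIZONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling with uniform priors on $K$ Bernoulli arms can miss the minimax regret $\sqrt{KT}$ by a factor of order $\sqrt{\ln K}$. The known ways of removing this factor do not guarantee that the new algorithm is as good as the old one on each instance. We show that the factor can be removed at no cost on any instance. Let $K$ be sufficiently large, and let the horizon satisfy $K(\ln T)^{200}\le T\le\exp\exp((\ln K)^{1/4})$. We construct an algorithm, which knows $T$, such that (i) its expected regret is strictly smaller than that of Thompson sampling at every non-constant mean vector in $[0,1]^K$, and (ii) its worst case is $O(\sqrt{KT})$, whereas that of Thompson sampling is $\Omega(\sqrt{KT\ln K})$. The comparison in (i) has no multiplicative constant and no error term. We first prove it up to $T^{-60}$, by coupling, and then remove the error using the fact that a difference of regrets is a polynomial in the means.

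## 1. Introduction

**The algorithm.** Thompson sampling [17] is taken in the form of [1]. An arm with $S$ successes and $F$ failures receives an independent $\mathrm{Beta}(S+1,F+1)$ draw in each round, and the arm with the largest draw is played.

**The quantity.** An instance is a vector $\mu\in[0,1]^K$ of Bernoulli means. Put $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. The regret of a run is the sum of the gaps $\Delta_i$ of the arms played. Its expectation at horizon $T$ is $R_T(\mu)$ for Thompson sampling and $R^{\mathcal A}_T(\mu)$ for another algorithm $\mathcal A$. We say that $\mathcal A$ *dominates* Thompson sampling if $R_T^{\mathcal A}(\mu)<R_T(\mu)$ for every non-constant $\mu$.

The paper [12] treats $R_T$ on two arms as an explicit polynomial, certifies its maximum at small horizons, and compares this maximum with those of explore-then-commit rules. Once regret is viewed as an exact function of the instance, one can compare the functions as well as their maxima. How small can the worst case be among algorithms that are nowhere worse than Thompson sampling? If it had to remain large, the excess worst case of Thompson sampling would be the price of its performance elsewhere.

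**What is in print.** The minimax regret is of order $\sqrt{KT}$ [2, 3]. Agrawal and Goyal [1] prove $O(\sqrt{KT\ln T})$ for Beta priors, and a lower bound $\Omega(\sqrt{KT\ln K})$ for Gaussian priors. Jin, Xu, Xiao and Anandkumar [10] improve the first bound to $O(\sqrt{KT\ln K})$ when each arm is played once initially. The variants MOTS [9] and ExpTS$^+$ [10] have minimax order, and the latter is also asymptotically optimal on each Bernoulli instance. These guarantees do not order two regret functions at a finite horizon.

Admissible strategies for two arms were studied by Fabius and van Zwet [7]. Imbens, Qin and Wager [8] dominate uniform allocation on every instance, in the sense of error exponents for best-arm identification. Qu, Namkoong and Zeevi [14] apply policy improvement to Thompson sampling, and Sellke and Valiant [16] compare its mistakes with those of any other policy; both average over a prior. We know of no algorithm of minimax order that has been shown to dominate Thompson sampling.

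**Results.** There are absolute constants $K_0,c,C>0$ such that the following hold whenever $K\ge K_0$ and
$$K(\ln T)^{200}\le T\le \exp\exp\big((\ln K)^{1/4}\big). \tag{1}$$
For each fixed $a>1$ this range contains $T=\lceil K^a\rceil$ and $T=\lceil\exp((\ln K)^a)\rceil$ once $K$ is large.

(i) *Domination at the minimax order.* There is an algorithm $\mathcal A^*$, depending on $K$ and $T$, with
$$R_T^{\mathcal A^*}(\mu)<R_T(\mu)\ \text{ for all non-constant }\mu,\qquad \max_\mu R_T^{\mathcal A^*}(\mu)\le C\sqrt{KT}$$
(Theorem 8.3).

(ii) *The improvement is unbounded.* Thompson sampling has $\max_\mu R_T(\mu)\ge c\sqrt{KT\ln K}$ (Corollary 4.4).

We do not obtain (i) outside the range (1), or for an algorithm that does not know $T$. The constant $K_0$ is very large, the exponents are not optimised, and $\mathcal A^*$ is not proposed for practical use.

**Method.** The competitor follows Thompson sampling for a short time and leaves it only if many arms look nearly best. Two kinds of instance make leaving risky. In the first, the best arm has had bad luck and is still hidden. The competitor then carries out at once the exploration that Thompson sampling would have spread over the remaining rounds (Section 6). In the second, the arms are so nearly equal that no bound with an unspecified constant can decide the comparison. A tournament on a random subsample then gives an allocation that crosses that of Thompson sampling only once (Section 7).

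Section 3 uses two observations from [12]: the polynomial form of the regret, and the comparison of Beta draws through order statistics. Simulating one algorithm inside another is in the spirit of [11], the randomised threshold comes from differential privacy [5], and subsampling is familiar from many-armed bandits [4]. The proofs use no computation and have not been machine-checked.

## 2. Preliminaries

2.1. **Scales.** Except in Section 3, (1) holds and $K$ is large. Put
$$n=T/K,\qquad L=\lceil\ln T\rceil,\qquad \ell=(\ln K)^{1/3},\qquad \sigma^2=\mu^*(1-\mu^*),\qquad \Lambda=\sigma^2\ell^3 .$$
Then $\ln L=o(\ell)$ and $T/\sqrt n=\sqrt{KT}$. Counts are rounded without comment, and $c,C$ denote positive absolute constants. We use the following parameters.

| kind | values |
|---|---|
| gaps | $g_0=L^2/\sqrt n,\quad g=L^7/\sqrt n,\quad \delta=L^{17}/\sqrt n,\quad h=L^{80}/\sqrt n$ |
| sample sizes | $m_0=nL^{-170},\quad m_1=nL^{-90},\quad m_2=nL^{220},\quad m_3=nK^{1/5}$ |
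| times | $\tau_0=TL^{-30},\quad \tau'=TL^{-32},\quad \tau_u=\tau_0+u\tau',\quad T_1=(1-L^{-20})T$ |
| others | $k=K^{1/10},\quad \alpha=K^{-1/10}$ |

A quantity is *negligible* if it is $O(T^{-A})$ for every fixed $A$, uniformly in the instance. The letter $\rho$ stands for any quantity that is uniformly $O(L^{-A})$ for every fixed $A$; examples are $e^{-c\ell}$ and $K^{-c}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. It holds *usually* if its complement has probability $\rho$.

The instance is *interior* if $L^{-2}/2\le\mu^*\le1-L^{-2}/2$. In that case $\sigma^2\ge L^{-2}/3$.

2.2. **Tapes and seeds.** Each arm has a tape of independent rewards, and its *depth* is the number read so far. Let $S_{i,m}$ and $\hat\mu_{i,m}$ be the sum and mean of the first $m$ rewards of arm $i$. Take independent uniform seeds $V_{i,t}$, and let $\theta_{i,m,t}$ be the $V_{i,t}$-quantile of $\mathrm{Beta}(S_{i,m}+1,m-S_{i,m}+1)$. This is the draw of arm $i$ in round $t$ if it is then at depth $m$. Given the tape, it exceeds $y$ with probability
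$$p_{i,m}(y)=\mathbb P[\mathrm{Bin}(m+1,y)\le S_{i,m}]\ \ge\ (1-y)\,\mathbb P[\mathrm{Bin}(m,y)\le S_{i,m}]. \tag{2}$$
Let $d_i(y)$ be the least $m$ with $p_{i,m}(y)<\alpha$. For Thompson sampling, $N_i(t)$ is the depth after $t$ rounds and $\Theta_t$ is the winning draw in round $t$.

By (2) and the inequalities of Hoeffding and Bernstein, w.o.p.
$$|\hat\mu_{i,m}-\mu_i|\le\frac{L}{2\sqrt m},\qquad |\theta_{i,m,t}-\mu_i|\le\min\Big\{\frac L{\sqrt m},\ L\sqrt{\frac{\mu_i(1-\mu_i)}m}+\frac{L^2}m\Big\} \tag{3}$$
for all $i$ and $1\le m,t\le T$. Pathwise statements below are made on this event, extended to any fresh tapes. In particular, arm $i$ wins at most $1+L^2/x^2$ rounds with a draw above $\mu_i+x$.

**Lemma 2.1.** *Let $y,y'\in[L^{-2}/4,1-L^{-2}/4]$, $R\le T+1$ and $\xi=L^3|y-y'|\sqrt R\le1$. In $R$ Bernoulli$(y)$ trials, w.o.p. every initial segment has likelihood ratio $1+O(\xi)$ between $y$ and $y'$. Hence $p_{i,m}(y)\le(1+C\xi)p_{i,m}(y')$ for $m<R$, up to a negligible term.*

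*Proof.* The log-likelihood ratio has increments of size $O(L^2|y-y'|)$ and mean $O(L^2(y-y')^2)$. Apply Hoeffding's inequality. □

2.3. **Regular arms.** Let $\mathrm{kl}$ be the Bernoulli divergence. Call arm $i$ *regular* if $m\,\mathrm{kl}(\hat\mu_{i,m},\mu_i)\le\ell/10$ for all $m\le T$. Garivier [6, Theorem 1] proves
$$\mathbb P[\exists m\le T:\ m\,\mathrm{kl}(\hat\mu_{i,m},\mu_i)\ge x]\le2e\lceil x\ln T\rceil e^{-x}.$$
So each arm is usually regular, independently of the others.

**Lemma 2.2.** *Let the instance be interior and arm $i$ regular.*

*(a) If $\Delta_i\le2h$ and $L^{10}\le m\le T$, then $|\hat\mu_{i,m}-\mu_i|\le\frac12\sigma\sqrt{\ell/m}$.*

*(b) If $0<x\le L^{-10}$, then $d_i(\mu^*+x)\ge\min\{T,\ \Lambda/(40(\Delta_i+x)^2)\}$.*

*Proof.* (a) By (3), $v(1-v)\le1.2\sigma^2$ for $v$ between $\hat\mu_{i,m}$ and $\mu_i$. So $\mathrm{kl}(\hat\mu_{i,m},\mu_i)\ge(\hat\mu_{i,m}-\mu_i)^2/(2.4\sigma^2)$.

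(b) The inequalities of Zubkov and Serov [18] give $\mathbb P[\mathrm{Bin}(m,v)\le j]\ge\Phi(-\sqrt{2m\,\mathrm{kl}(j/m,v)})$, where $\Phi$ is the normal distribution function. Thus $\mathbb P[\mathrm{Bin}(m,\mu_i)\le S_{i,m}]\ge e^{-\ell}$. Put $y=\mu^*+x$. Changing measure by Cauchy–Schwarz and using (2),
$$p_{i,m}(y)\ge(1-y)\exp\Big(-2\ell-\frac{m(y-\mu_i)^2}{y(1-y)}\Big).$$
For $m(y-\mu_i)^2\le\Lambda/40$ this is at least $cL^{-2}e^{-2\ell}K^{-1/20}\ge\alpha$. □

2.4. **MOSS.** On $K'$ arms and $T'\ge K'$ rounds, MOSS plays the arm with the largest index $\hat\mu_{i,m}+\sqrt{\ln^+(T'/(K'm))/m}$, the index at $m=0$ being infinite. Its expected regret is at most $49\sqrt{K'T'}$ [2]. Here and below, ties are broken by a uniformly random order of the arms.

**Lemma 2.3.** *The expected reward per round of MOSS is at least the average of the means.*

*Proof.* Play $m+1$ of one arm precedes play $m'+1$ of another exactly when the smallest index of the first up to depth $m$ beats the smallest index of the second up to depth $m'$. So raising the rewards of arm $i$ and lowering those of arm $j$ cannot reduce the number of plays of $i$. Exchanging two means shows that the expected numbers of plays are ordered like the means. Chebyshev's sum inequality finishes the proof. □

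## 3. An error of $T^{-60}$ can be removed

Write $\operatorname{sp}(\mu)=\max_i\mu_i-\min_i\mu_i$.

**Proposition 3.1.** *For $T\ge K\ge2$ there is an algorithm $\mathcal L$ with $R_T^{\mathcal L}(\mu)\le R_T(\mu)-(3T)^{-11}\operatorname{sp}(\mu)^2$ for all $\mu$.*

*Proof.* Choose a pair $\{i,j\}$ uniformly. Simulate $T$ rounds of Thompson sampling, but postpone the latest requested play of each of these two arms. An arm with a postponed play uses its *boosted* draw, computed from the same seed as if the missing reward were 1. If a boosted draw is the largest, make the postponed play and recompute the round. Boosted draws are at least the true ones, so the simulation is exact.

If two plays remain postponed at the end, use the two spare rounds for the rule of Robbins [15]: play $i$ or $j$ at random, then stay after a success and switch after a failure. This earns $\mu_i+\mu_j+(\mu_i-\mu_j)^2/2$ in expectation. Otherwise make any postponed play. We must bound below the probability that two plays remain.

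Put $H=3T$, and let $\pi_a$ be the probability that arm $a$ wins in a given state. After $t\le T$ rounds the draws can be realised as order statistics of disjoint groups among $t+K$ uniforms. Given the relative order of these uniforms, each draw has mean in $[1/H,1-1/H]$. A success of arm $b$ replaces $\pi_a$ by $\mathbb E[\theta_b;a\text{ wins}]/\mathbb E\theta_b$, and a failure does the same with $1-\theta_b$. So one observation changes $\pi_a$ by a factor in $[1/H,H]$.

Let $\varepsilon=H^{-3}/2$ and run Thompson sampling for $T-2$ rounds. For $a\in\{i,j\}$ let $t_a\ge0$ be the last time at which $\pi_a\ge\varepsilon$. Every later round starts with $\pi_a\le H\varepsilon$. In any round with this property, the draw of $a$ with one added success would win with probability at most $H^2\varepsilon$. So with probability at least $2/3$ there is no such win after $t_a$, for either $a$. This event has probability at least $H^{-2}$ jointly with some fixed values of the two times, say $t_i\le t_j$.

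Insert two rounds with fresh seeds after these fixed times. With conditional probability at least $\varepsilon\cdot\varepsilon/H$, the first is won by $i$, and the second by $j$ against the boosted draw of $i$. The other rounds then keep their winners, and both plays stay postponed. The extended sequence of seeds has the correct law, so two plays remain with probability at least $H^{-9}/4$. Finally, the pair attains $\operatorname{sp}(\mu)$ with probability at least $2/K^2\ge18H^{-2}$. □

**Proposition 3.2.** *Let $T\ge\max\{K,730\}$. Suppose that $\mathcal A$ is symmetric in the arms and that $R_T^{\mathcal A}\le R_T+T^{-60}$ on $[0,1]^K$. Then running $\mathcal L$ with probability $1/T$, and $\mathcal A$ otherwise, dominates Thompson sampling.*

*Proof.* The function $G=R_T-R_T^{\mathcal A}$ is a difference of expected rewards. It is therefore a symmetric polynomial of degree at most $T$, with $|G|\le T$ on the cube. It vanishes on the diagonal, and by symmetry so does its gradient.

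Write a non-constant $\mu$ as $(1-x)b\mathbf 1+xv$, with $x=\operatorname{sp}(\mu)$, $b\in[0,1]$ and $v\in[0,1]^K$. As $x$ varies over $[0,1]$, the restriction of $G$ has the form $f(x)=x^2Q(x)$. Markov's polynomial inequality $\|f'\|_\infty\le2T^2\|f\|_\infty$ on $[0,1]$ [13], applied three times, gives $|Q'|\le\|f'''\|_\infty/6\le2T^7$. The hypothesis gives $Q\ge-T^{-18}$ for $x\ge T^{-21}$. Hence $Q\ge-3T^{-14}$ throughout, and the mixture gains at least $(T^{-1}(3T)^{-11}-3T^{-14})\operatorname{sp}(\mu)^2>0$. □

## 4. Thompson sampling explores more than it needs to

The first lemma follows the argument of [1].

**Lemma 4.1.** *For every instance and $x>0$, $\ \mathbb E\,\#\{t\le T:\Theta_t\le\mu^*-x\}\le L^4/x^2$.*

*Proof.* Let arm 1 be optimal and $y=\mu^*-x>0$. While arm 1 is at depth $m$, each round in which the other draws are at most $y$ ends its stay with probability at least $p_{1,m}(y)$. So depth $m$ contributes at most $\mathbb E\min\{T,1/p_{1,m}(y)\}$. By (2), $p_{1,m}(y)/(1-y)$ is stochastically at least a uniform variable, so the contribution is at most $(1+L)/(1-y)$. By (3), only depths $m\le9L^2(1-y)/x^2$ contribute. Since $1-y\ge x$, the bound follows. □

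**Lemma 4.2.** *Fix $y$ and $t\le T$. The following hold w.o.p.*

*(a) If at least $\tau_0/2$ of the first $t$ winning draws are at most $y$, then $N_i(t)\ge\min\{d_i(y),n\sqrt K\}$ for every $i$.*

*(b) If at least one of them is at most $y$, then $N_i(t)\ge d_i(y)$ for all but $\sqrt K$ arms.*

*Proof.* (a) Consider the rounds in which arm $i$ is below depth $d_i(y)$ and all other draws are at most $y$. It wins each with conditional probability at least $\alpha$. So w.o.p. it wins at least $\alpha\tau_0/4>n\sqrt K$ of the first $\tau_0/2$ such rounds.

(b) If $\sqrt K$ arms are below their depths $d_i(y)$, all draws are at most $y$ with probability at most $(1-\alpha)^{\sqrt K}$. □

For an interior instance define
$$F(x)=\sum_j\frac{\Lambda}{(\Delta_j+x)^2},\qquad w_0=\sigma\sqrt{\ell/m_2}.$$
Let $w$ be the least $x\ge w_0$ with $F(x)\le T/200$, and put $a_j=\Lambda/(\Delta_j+w)^2$. Then
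$$w\le15\sqrt{\Lambda/n},\qquad a_j\le\Lambda/w_0^2=\ell^2m_2,\qquad a_j\ge nL^{-16}\ \text{ if }\Delta_j<g. \tag{4}$$
Call the instance *diffuse* if $F(w_0)>100T$. Call it *dense* if at least $K/L^4$ arms have gap below $g$.

**Lemma 4.3.** *Let the instance be interior.*

*(a) For each $j$, usually $N_j(T/2)\ge a_j/40$.*

*(b) If it is diffuse, then w.o.p. all winning draws exceed $\mu^*$, and $\max_jN_j(T)\le L^5m_2$.*

*(c) If it is dense, then w.o.p. $\max_jN_j(2\tau_0)\le2nL^{-18}$.*

*Proof.* (a) Count the rounds won with a draw above $y=\mu^*+w$. By (3), arms with gap at least $g$ win $o(T)$ of them, and irregular arms win $\rho T$ in expectation. For any other arm and $m\ge30a_i$, Lemma 2.2(a) and Chernoff's bound give
$$p_{i,m}(y)\le\exp\big(-m(\Delta_i+w)^2/(10\sigma^2)\big)\le K^{-3}.$$
So the count is usually at most $30F(w)+o(T)<T/4$. Apply Lemmas 4.2(a) and 2.2(b).

(b), (c) Suppose that $w_0\le x\le L^{-10}$, $t\ge\tau_0$ and $F(x)\ge100t$. By Chernoff's bound, regular arms carry w.o.p. nine tenths of $F(x)$. If one of the first $t$ winning draws were at most $\mu^*+x$, Lemmas 4.2(b) and 2.2(b) would give
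$$t\ge0.9F(x)/40-\sqrt K\ell^2m_2>t.$$
So there is no such draw, and $N_j(t)\le1+L^2/x^2$ by (3). Take $(x,t)=(w_0,T)$ for (b). For (c) take $(x,t)=(L^{10}/\sqrt n,2\tau_0)$, for which $F(x)\ge TL^{-26}$. □

**Corollary 4.4.** $\max_\mu R_T(\mu)\ge c\sqrt{KT\ln K}$.

*Proof.* Take one mean equal to $1/2$ and all other gaps equal to $15\sqrt{\Lambda/n}$. Then $a_j\ge n/900$ by (4). Apply Lemma 4.3(a). □

We also need to know that a poor arm is still played late in the run. Let $I_j$ count the rounds after $0.6T$ that arm $j$ wins with a draw above $\mu^*+g_0$. Let $\lambda_j$ be the expected number of all rounds that it wins with a draw at most $\mu^*-g_0$. By Lemma 4.1, $\sum_j\lambda_j\le n$.

**Lemma 4.5.** *If the instance is interior and $\Delta_j\ge g$, then $\mathbb EI_j\ge L^{-16}\Delta_j^{-2}-\lambda_j$.*

*Proof.* Put $y^\pm=\mu^*\pm g_0$, $b=\lfloor L^{-12}\Delta_j^{-2}\rfloor$ and $\kappa=(b+1)/(100T)<\alpha$. Let $m^*$ be the first depth with $p_{j,m}(y^+)\le\kappa$. By (3), $m^*\le2L^2/\Delta_j^2$. One observation multiplies $p_{j,m}(y^+)$ by at least $1-y^+$, so $p_{j,m^*}(y^+)\ge\kappa/(3L^2)$. We claim that usually
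$$\kappa L^{-3}\le p_{j,m}(y^+)\le2\kappa\qquad(m^*\le m\le m^*+2b). \tag{5}$$

This is clear if $b=0$. Otherwise, usually $m^*\ge L^{10}b$ by Lemma 2.2(b). Let $\Psi$ be the distribution function of $\mathrm{Bin}(m^*+1,y^+)$. For $v\le2b$, the value $p_{j,m^*+v}(y^+)$ is the average of $\Psi(S_{j,m^*+v}-Y)$ over $Y\sim\mathrm{Bin}(v,y^+)$. The argument of $\Psi$ is w.o.p. within $3L\sqrt b$ of $S_{j,m^*}$. Within $2L\sqrt{m^*}$ of the mean, consecutive binomial probabilities have ratio $1+O(L^3/\sqrt{m^*})$, and the mass beyond half that distance is negligible. Such a shift therefore multiplies $\Psi$ by $1+O(1/L)$, up to a negligible term. This proves (5).

By Lemma 2.1, $p_{j,m}(y^-)\le5\kappa$ at the depths in (5). Given (5), the expected number of wins at these depths with a draw above $y^-$ is at most $(b+1)/20$. So, with probability at least $0.9-\lambda_j/(b+1)$, (5) holds, there are at most $b$ such wins, and there are at most $b$ wins with a draw at most $y^-$. Then $N_j(T)\le m^*+2b$, and the draw of arm $j$ exceeds $y^+$ with probability at least $\kappa L^{-3}$ in every round.

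By (3), all other draws are at most $y^+$ in at least $T/3$ of the rounds after $0.6T$. Summing conditional probabilities gives $\mathbb EI_j\ge(0.9(b+1)-\lambda_j)/(300L^3)$, which implies the claim. □

## 5. The competitor leaves Thompson sampling after a randomised test

Define the best lower confidence bound and its error by
$$\nu_t=\max\{\hat\mu_{i,m}-2L/\sqrt m:\ i\le K,\ 1\le m\le N_i(t)\},\qquad \Gamma_u=\mu^*-\nu_{\tau_u}.$$
The errors $\Gamma_u$ are nonincreasing in $u$. By (3) they are nonnegative, all later draws of an arm attaining $\nu_t$ exceed $\nu_t$, and
$$\mu_i\le\nu_t+3L/\sqrt m\qquad\text{whenever }1\le m\le N_i(t). \tag{6}$$
The algorithm $\mathcal A$ has six steps.

1. *Test.* Draw $u,s$ independently from $\{0,\dots,L^2\}$, with probabilities proportional to $2^u$ and $2^s$. Run Thompson sampling for $\tau=\tau_u$ rounds. Put $\nu=\nu_\tau$ and $\vartheta_s=L^{-2}+sL^{-4}$. The test is passed if $\nu_{\tau_0}\ge\vartheta_s$, $\nu\le1-\vartheta_s$, and at least $\vartheta_sK$ arms have both $N_i(\tau)\ge m_0$ and $d_i(\nu+(s+1)h)\ge m_0$. If it fails, continue Thompson sampling to the end.

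2. *Early exploration.* Let $\tilde N_i(\tau)=N_i(\tau)$. At each $t>\tau$, let $\tilde N_i$ increase by one if its current value $m$ satisfies $m<m_1$ and $\theta_{i,m,t}\ge\nu$. This process uses only the seeds and rewards of arm $i$, so it can be run ahead of time. Choose one of three modes.
   - With probability $3/4-L^{-19}$, play each arm up to depth $\tilde N_i(T_1)$.
   - With probability $1/4$, play each arm up to depth $\tilde N_i(T/2)$.
   - With probability $L^{-19}$, play each arm until its depth $m\ge1$ satisfies $m\ge m_1$ or $\hat\mu_{i,m}+L/\sqrt m<\nu$.

   Let $D$ be the set of arms now at depth at least $m_1$.

3. *Search.* Give each arm of $D$ a pointer $m$, initially $m_1$, and the index $\hat\mu_{i,m}+\sqrt{\nu(1-\nu)\ell/m}$. Repeatedly advance the pointer with the largest index, playing the arm only if the next reward has not been seen. Stop after $T/\ell$ advances, or when a pointer reaches $m_2$. The arm with the largest pointer is a *candidate*. Let $J$ be the set of arms with pointer at least $n/\ell^2$.

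4. *Second search.* If $|J|\ge K/L^4$, run MOSS on $J$ with fresh tapes for $10^{-6}n|J|$ rounds. The arm played in a uniformly chosen one of these rounds is a second candidate. Play it $m_2$ times on a fresh tape.

5. *Tournament.* Draw $k$ entrants independently and uniformly from all arms. Play each $m_3$ times on its own fresh tape, dropping it as soon as its empirical mean after $m$ plays is below $\nu-\delta-L/\sqrt m$. Its score is its number of successes plus an independent uniform variable on $[0,1]$. The undropped entrant with the highest score, if there is one, is the *champion*.

6. *Commitment.* Give each candidate and the champion the interval of radius $L/\sqrt m$ about its empirical mean, where $m$ is its pointer, $m_2$ or $m_3$ respectively. Take the candidate with the highest lower endpoint. If there is no champion, or this endpoint is above the champion's interval, play that candidate to the end. Otherwise play the champion.

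Steps 1–5 use at most $T/2$ rounds, and $\mathcal A$ is symmetric. By (3), the final arm is at least as good as the champion, and falls short of each candidate by at most $3L/\sqrt m$, for that candidate's $m$. We couple $\mathcal A$ with a full run of Thompson sampling on the same tapes and seeds. The notation $N_i(t)$ always refers to that run.

**Lemma 5.1.** *Suppose that the test is passed. Let $\varepsilon_1=L/\sqrt{m_1}$, and let $r$ be the smallest gap in $D$. Then $r\le\Gamma_u$, and $r=0$ in the third mode. Steps 2 and 5 together have regret at most $CKm_1(\Gamma_u+\varepsilon_1)$. Every arm advanced in Step 3, or played in Step 4 or 6, has gap at most $r+C\varepsilon_1$.*

*Proof.* An arm attaining $\nu$ reaches depth $m_1$ in every mode, and an optimal arm does so in the third. An arm played at depth $m\ge1$ in Step 2 or 5 has gap at most $\Gamma_u+\delta+2L/\sqrt m$. Sum this bound, using $\delta\le\varepsilon_1$ and $km_3\le Km_1$. Finally, every index in Step 3 is within $\varepsilon_1$ of the arm's mean, and the candidates and all arms of $J$ have been advanced. □

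Fix $u$, and let $\mathcal T$ be the event that the test is passed and $\Gamma_u<h$. The random level $s$ ensures that conditioning on $\mathcal T$ distorts probabilities only boundedly, even when $\mathcal T$ is unlikely. Put $\Xi(y)=\#\{i:d_i(y)\ge m_0\}$. Call an integer $s\ge-1$ *ideal* if
$$\vartheta_s\le\mu^*\le1-\vartheta_s\qquad\text{and}\qquad\mathbb E\,\Xi(\mu^*+(s+1)h)\ge\vartheta_sK .$$

**Lemma 5.2.** *(a) Usually $\Gamma_0\le\delta$. On an interior instance, w.o.p. all regular arms with gap below $g$ have $N_i(\tau_0)\ge m_1$.*

*(b) Let $q_u$ be the probability of passing, given $u$, the tapes and the seeds. W.o.p. $q_u$ is nonincreasing in $u$.*

*(c) If $L^2+1$ is ideal, then $\mathcal T$ usually holds.*

*(d) Suppose that $\mathbb P[\mathcal T]\ge T^{-100}$. Then the instance is interior, and at least $K/L^2$ arms have gap at most $L^{87}/\sqrt n$. The law of the tapes and seeds given $\mathcal T$ has a density that is w.o.p. at most $10$ and usually at least $1/10$.*

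*Proof.* By (3) and (6), at most $K(1+64L^2/\delta^2)\le\tau_0/2$ of the first $\tau_u$ winning draws exceed $\nu_{\tau_u}+\delta/2$. So $\Gamma_0>\delta$ forces $\tau_0/2$ winning draws below $\mu^*-\delta/2$. By Lemma 4.1 this has probability $O(1/K)$. The rest of (a) follows from Lemmas 4.2(a) and 2.2(b) at $\mu^*+\delta$.

Apply Lemma 4.2(a) at all multiples of $h/2$ in $[0,1]$. One of them lies in $[\nu+\delta/2,\nu+h]$, so w.o.p. every arm counted by $\Xi(\nu+(s+1)h)$ has reached depth $m_0$. The last condition of the test then reads $\Xi(\nu+(s+1)h)\ge\vartheta_sK$. Since $\Xi$ is nonincreasing, (b) follows.

By Hoeffding's inequality, w.o.p. $|\Xi-\mathbb E\Xi|\le K/L^4$ at all points $\mu^*+jh$ with $0\le j\le L^2+2$. Also $h\le L^{-4}$. So on $\mathcal T$ the level $s-1$ is ideal. Conversely, if $\Gamma_0<h$ and $s+1$ is ideal, then $\mathcal T$ holds. This proves (c).

The ideal levels form an initial segment. Let $\bar q$ be the probability that $s$ is ideal. Up to negligible terms, the conditional probability of $\mathcal T$ given the tapes and seeds is w.o.p. at most $2\bar q$ and usually at least $\bar q/2$. This gives the density bounds. The test and $\Gamma_u<h$ force the instance to be interior. On $\mathcal T$ each counted arm has $d_i(\mu^*)\ge m_0$, and hence $\Delta_i\le2L/\sqrt{m_0}$ by (3). □

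## 6. Nothing is lost when the best arm is still hidden

**Proposition 6.1.** *On the event that the test is passed and $\Gamma_u\ge h$, with $u$ random, the expected regret of $\mathcal A$ exceeds that of Thompson sampling by at most a negligible amount.*

*Proof.* Fix the tapes, the seeds and $u$. Every winning draw after $\tau$ is at least $\nu$, so by induction $\tilde N_i(t)\ge\min\{N_i(t),m_1\}$. Let $r_t$ be the smallest gap among arms with $\tilde N_i(t)\ge m_1$. It is nonincreasing, and is at most $\Gamma_u$ for $t\ge\tau+m_1$.

Thompson sampling plays an arm of depth below $m_1$ in at most $Km_1$ rounds. In any other round $t>\tau$ its gap is at least $r_t$. If $t\le\tau+\tau'$, it is also at least $\Gamma_{u+1}-3\varepsilon_1$, by (6). So its regret after $\tau$ is at least
$$\tau'\Gamma_{u+1}+\tfrac T4\,r_{T/2}+\big(T_1-\tfrac T4-3\tau_0\big)r_{T_1}-Km_1\Gamma_u-3T\varepsilon_1 .$$
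By Lemma 5.1, the regret of $\mathcal A$ after $\tau$, averaged over the modes, is at most
$$\tfrac T4\,r_{T/2}+\big(\tfrac34-L^{-19}\big)T\,r_{T_1}+CKm_1\Gamma_u+CT\varepsilon_1 .$$
The coefficient of $r_{T_1}$ is larger in the first expression. Moreover $Km_1=o(\tau')$ and $T\varepsilon_1=o(\tau'h)$. So when $\Gamma_u\ge h$, the algorithm $\mathcal A$ gains at least $\tau'(\Gamma_{u+1}-\Gamma_u/2)$.

The values of $u$ with $\Gamma_u\ge h$ form an initial segment. By Lemma 5.2(b), the sum over this segment telescopes:
$$\sum_u2^uq_u(\Gamma_{u+1}-\Gamma_u/2)\ge-q_0\Gamma_0/2 .$$
The normalising constant of the law of $u$ is at least $2^{L^2}$, so the remaining loss is negligible. □

## 7. Nothing is lost when the best mean is nearly known

In this section $u$ is fixed and $\mathbb P[\mathcal T]\ge T^{-100}$. Probabilities are conditional on $\mathcal T$, and $\mathbb E'$ is the conditional expectation. Steps 2–6 do not use $s$. So by Lemma 5.2(d), events that hold usually, or w.o.p., continue to do so.

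**The search is cheap.** By Lemma 5.1, only arms of gap at most $2h$ are advanced. For a regular arm of such a gap, Lemma 2.2(a) and $\nu(1-\nu)=(1+o(1))\sigma^2$ give
$$\mu_i+\tfrac13\sigma\sqrt{\ell/m}\ \le\ \text{index}\ \le\ \mu_i+2\sigma\sqrt{\ell/m}. \tag{7}$$
A fixed optimal arm is usually regular and in $D$. So usually every advance is made at an index at least $\mu^*$. Irregular arms receive at most $m_2$ advances each, hence usually $\rho T$ in all.

Let $P_j$ be the final pointer of arm $j$, or $0$ if it is never advanced. Put $\gamma=\frac12w\ell^{-3/4}$ if $w>w_0$ and the arms of gap above $w\ell^{-3/4}$ carry at least half of $\sum_ja_j=T/200$. Otherwise put $\gamma=0$.

**Lemma 7.1.** *(a) For each $j$ with $\Delta_j\ge\gamma$, usually $P_j\le a_j/100$.*

*(b) If the instance is not diffuse, the final arm usually has gap at most $CL/\sqrt{m_2}$.*

*(c) Usually $J$ contains an optimal arm and no arm of gap at least $g$, and every regular $j\in J$ has $a_j\ge n/324$.*

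*Proof.* If all advances are made at indices at least $Y$, then (7) gives $P_j\le5\sigma^2\ell/(Y-\mu_j)^2$ for regular arms with $\mu_j<Y$. Taking $Y=\mu^*$ and using $P_j\le m_2$, every regular arm has
$$P_j\le20\sigma^2\ell/(\Delta_j+w_0)^2. \tag{8}$$

(a) If $w=w_0$, use (8). If $\gamma>0$, the choice $Y=\mu^*$ gives $P_j\le Ca_j/\sqrt\ell$.

In the remaining case, the arms of gap at most $w\ell^{-3/4}$ carry half of $\sum_ia_i$, and the regular ones among them usually carry at least $T/800$. Suppose that an advance were made at an index below $Y=\mu^*+w\ell^{-3/4}$. By (7), each of these regular arms would then have pointer at least $a_i/(36\sqrt\ell)$. The pointers would sum to at least $cT/\sqrt\ell>T/\ell+Km_1$, which is impossible. So this $Y$ may be used, and again $P_j\le Ca_j/\sqrt\ell$.

(b) By (8), there are usually at most $20F(w_0)/\ell^2+\rho T<T/\ell$ advances. So a pointer reaches $m_2$. That arm was last advanced at an index at least $\mu^*$, and so has gap at most $2L/\sqrt{m_2}$.

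(c) Usually either a pointer reaches $m_2$, or some regular arm receives $n/(2\ell)$ advances. In both cases an advance is made at an index at most $\mu^*+3\sigma\ell/\sqrt n$. By (7), the optimal arm then has pointer at least $n/(81\ell)$, and belongs to $J$. An arm of $J$ has gap at most $2L\ell/\sqrt n<g$. If it is regular, its gap is at most $3\sqrt{\Lambda/n}$ by (7). Now use (4). □

**The surplus of plays.** Call the entrant that would score highest if nobody were dropped the *leader*. Charge arm $j$ with the sum $M_j$ of three terms:

- its depth after Step 3;
- the amount $10^{-6}n+m_2/|J|\le2\cdot10^{-6}n$, if Step 4 is run and $j\in J$;
- its plays in Step 5 as an entrant other than the leader.

By Lemma 2.3, replacing the plays of Step 4 by these equal charges does not increase the expected reward. The other $Z=T-\sum_jM_j\ge T/2$ rounds go to the leader and the final arm. Let $W$ be the sum of the means played in those rounds, and put
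$$\omega_j=\mathbb E'[N_j(T)-M_j],\qquad\Omega=\sum_j\omega_j=\mathbb E'Z .$$
The conditional expected gain $\mathcal G$ of $\mathcal A$ over Thompson sampling satisfies
$$\mathcal G\ge\mathbb E'W-\sum_j\omega_j\mu_j. \tag{9}$$
Let $o_j$ be the expected number of advances of arm $j$ if $\Delta_j<\gamma$, and $0$ otherwise. Thus $\sum_jo_j\le T/\ell$.

**Lemma 7.2.** *(a) If $\Delta_j\ge g$, then $\omega_j\ge L^{-17}\Delta_j^{-2}-\min\{\lambda_j,\Delta_j^{-2}\}$.*

*(b) If $\Delta_j<g$, then $\omega_j+o_j\ge-\rho n$. If the instance is also dense, then $\omega_j+o_j\ge nL^{-17}$.*

*(c) If $\gamma>0$, then $\sum_{2\gamma<\Delta_j<g}\omega_j\ge cT$.*

*Proof.* Steps 2–4 charge at most $m_2+n$ to an arm of gap at most $2h$, and at most $CL^2/\Delta_j^2$ to any other. Events of probability $\rho$ therefore cost $\omega_j$ at most $\rho\min\{n,\Delta_j^{-2}\}$. So does Step 5, whose expected charge is at most $km_3/K$, and at most $CkL^2/(K\Delta_j^2)$ when $\Delta_j>4h$.

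(a) Condition on the tapes and the first $\tau$ rounds, with $\Gamma_u\le\delta$. Call a later round *open* if all draws other than that of $j$ are at most $\mu^*+\delta$. By (3), at most $\tau_0$ rounds are not open. The seeds of $j$ in successive open rounds are independent uniforms, and $j$ wins an open round whenever its draw exceeds $\mu^*+\delta$. For $m<m_1$, Lemma 2.1 gives
$$p_{j,m}(\mu^*+\delta)\ge(1-CL^{-25})\,p_{j,m}(\nu),$$
up to a negligible term. So $N_j$, observed along open rounds, dominates a copy of $\tilde N_j$ in which each step is omitted independently with probability $CL^{-25}$. Up to negligible probability, it follows that $\tilde N_j(T_1)$ is stochastically at most $N_j(T)$, and $\tilde N_j(T/2)$ is stochastically at most $N_j(0.6T)$. The third mode plays arm $j$ at most $CL^2/\Delta_j^2$ times; for $\Delta_j\le2\delta$ this is because $m_1\le\delta^{-2}$.

Usually Step 4 does not charge $j$, and Step 3 raises its depth at most to $a_j/100$, which is usually below $N_j(T/2)$. Apply the stochastic comparisons to the increasing function $\max\{\cdot,a_j/100\}$ and average over the modes. This gives
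$$\omega_j\ge\tfrac14\mathbb E'I_j-CL^{-17}\Delta_j^{-2}.$$
By Lemma 5.2(d) and $I_j\le1+L^2/\Delta_j^2$, we have $\mathbb E'I_j\ge\mathbb EI_j/10-\rho\Delta_j^{-2}$. Lemma 4.5 and $I_j\ge0$ finish the proof of (a).

(b), (c) Usually $N_j(\tau)\ge m_1$, so Step 2 does not play $j$. Its depth after Step 3, less the advances counted in $o_j$, is usually at most $\max\{N_j(\tau),a_j/100\}$. This is usually at most $N_j(T)$, since $N_j(T)\ge a_j/40$. By Lemma 7.1(c), the charge of Step 4 is usually at most $a_j/1000$. Hence
$$\omega_j+o_j\ge a_j/100-\mathbb E'N_j(\tau)-\rho n. \tag{10}$$
For a dense instance, (b) follows from (4) and Lemma 4.3(c). Otherwise Step 4 is usually not run, by Lemma 7.1(c), and $\omega_j+o_j\ge-\rho n$. For (c), sum (10), noting that $\sum_jN_j(\tau)=o(T)$ and $\sum_{\Delta_j\ge g}a_j=o(T)$. □

**The law of the champion.** Suppose that the instance is diffuse. Let $x_0$ be the largest integer for which $\phi(v)=\mathbb P[\mathrm{Bin}(m_3,v)\ge x_0]$ satisfies $\sum_j\phi(\mu_j)\ge K/\sqrt k$. Put $y_0=x_0/m_3$ and $\beta_j=\phi(\mu_j)/\sum_i\phi(\mu_i)$.

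**Lemma 7.3.** *For a diffuse instance, $y_0\ge\mu^*-L/\sqrt n$ and $\sum_j\phi(\mu_j)\le2K/\sqrt k$. Up to a negligible term,*
$$\mathbb E'W\ge\Omega\sum_j\beta_j\mu_j\ge\Omega\,(y_0-L/\sqrt{m_3}). \tag{11}$$

*Proof.* Arms of gap above $\sqrt{\Lambda/n}$ contribute at most $T$ to $F(w_0)$. So at least $99T/(\ell^2m_2)>2K/\sqrt k$ arms have a gap no larger than that. This gives the lower bound on $y_0$, and Hoeffding's inequality gives $y_0\le\mu^*+L/\sqrt{m_3}$. Every $\mathrm{Bin}(m_3,v)$ law therefore puts mass at most $CL/\sqrt{m_3}<1/\sqrt k$ on $x_0$. The bound on $\sum_j\phi(\mu_j)$ follows from the maximality of $x_0$.

W.o.p. at least two entrants would score $x_0$ or more. The leader then has mean at least $y_0-L/\sqrt{m_3}>\nu-\delta$, so it is not dropped and is the champion. Condition on Steps 1–4, the leader's position in the list, and the data of all other entrants. This determines $Z$ and the second highest score $a\ge x_0$. The leader is arm $j$ with probability proportional to the probability that arm $j$ scores above $a$. Scores have a monotone likelihood ratio in the mean, so this law is stochastically at least $\beta$. The final arm is no worse than the champion, and the first inequality of (11) follows. The second holds because $\phi$ is negligible below $y_0-L/\sqrt{m_3}$. □

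**Proposition 7.4.** *The gain $\mathcal G$ is nonnegative, up to a negligible term.*

*Proof.* Put $z=\min\{y_0,\mu^*\}$ if the instance is diffuse, and $z=\mu^*$ otherwise. In the first case use (11). In the second use Lemmas 7.1(b) and 5.1, noting that the leader's plays in Step 5 have regret $\rho\sqrt{KT}$. In both cases (9) gives
$$\mathcal G\ge\sum_j\omega_j(z-\mu_j)-CL^{-109}\sqrt{KT}.$$
Let $\Pi=\sum_j\omega_j^+(z-\mu_j)^+$. By Lemma 7.2(c),
$$\Pi\ge c\gamma T\qquad\text{if }z\ge\mu^*-\gamma. \tag{12}$$

We bound the negative terms of the sum. Arms with $\mu_j>z$ exist only in the diffuse case. There are at most $4K/\sqrt k$ of them, since $\phi\ge1/2$ on $[y_0,1]$. By Lemma 4.3(b) they cost $\rho\sqrt{KT}$. By Lemma 7.2, the other arms cost at most
$$\sum_j\sqrt{\lambda_j}+\rho nKg+\sum_jo_j(z-\mu_j)^+ .$$
The first sum is at most $\sqrt T$, by Cauchy–Schwarz. The last vanishes unless $z>\mu^*-\gamma$, and is then at most $\gamma T/\ell\le\Pi/2$ by (12). Therefore
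$$\mathcal G\ge\Pi/2-CL^{-109}\sqrt{KT}. \tag{13}$$

*Case 1: fewer than $K/(2L^2)$ arms have gap below $g$.* By Lemma 5.2(d), at least $K/(2L^2)$ arms have gap in $[g,L^{87}/\sqrt n]$. For these arms $z-\mu_j\ge\Delta_j/2$. Lemma 7.2(a) gives $\Pi\ge\frac14L^{-106}\sqrt{KT}-\sqrt T$, so (13) is positive.

In the other two cases at least $K/(2L^2)$ arms have gap below $g$, so the instance is dense.

*Case 2: the instance is not diffuse, or $z>\mu^*-\gamma$.* Then $z\ge\mu^*-\gamma$. Put $\varepsilon_*=L^{-3}/\sqrt n$. If $\gamma>0$ and $w\ge\varepsilon_*$, then (12) makes (13) positive.

Otherwise either $w<\varepsilon_*$, or $\gamma=0$ and the instance is not diffuse. Both alternatives give $\gamma\le\varepsilon_*$ and $F(\varepsilon_*)\le100T$. So at most $900T\varepsilon_*^2/\Lambda\le K/L^4$ arms have gap at most $2\varepsilon_*$. At least $K/(3L^2)$ arms then have $z-\mu_j\ge\varepsilon_*$ and $\omega_j\ge nL^{-17}$. Again (13) is positive.

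*Case 3: the instance is diffuse and $z\le\mu^*-\gamma$.* Here $\Pi$ may be arbitrarily small, and we do not use (13). Put $\psi_j=\Omega\beta_j-\omega_j$, so that $\sum_j\psi_j=0$. We claim that, up to a negligible term,
$$\psi_j\ge0\ \text{ and }\ \mu_i\ge\mu_j\quad\Longrightarrow\quad\psi_i\ge0. \tag{14}$$
Granting this, let $v$ be the smallest mean of an arm with $\psi_j\ge0$. Then (9) and (11) give $\mathcal G\ge\sum_j\psi_j(\mu_j-v)\ge0$, up to a negligible term.

If $\mu_i\ge y_0$, then $\Omega\beta_i\ge n\sqrt k/8>\omega_i$ by Lemmas 7.3 and 4.3(b). So assume $\mu_j\le\mu_i<y_0$. Then $\Delta_j\ge\gamma$, and $\lambda_j$ is negligible by Lemma 4.3(b). Lemma 7.2 gives $\Omega\beta_j\ge\omega_j\ge L^{-18}$, whence $\phi(\mu_j)\ge1/T$. It follows that $\mu_j\ge y_0-L/\sqrt{m_3}$. Thus $\Delta_j<g$, and in fact $\Omega\beta_j\ge\omega_j\ge nL^{-17}$.

For $v\in[\mu_j,y_0]$ and $X\sim\mathrm{Bin}(m_3,v)$,
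$$\frac{\phi'(v)}{\phi(v)}=\frac{\mathbb E[X-m_3v\mid X\ge x_0]}{v(1-v)}\ge\frac{\mathbb E(X-m_3v)^+}{v(1-v)}\ge c\sqrt{m_3}.$$
Consequently
$$\Omega(\beta_i-\beta_j)\ge cK^{1/10}L^{-17}n^{3/2}(\mu_i-\mu_j). \tag{15}$$

The surplus varies much more slowly. It is built from three nonnegative variables: $N_j(T)$, the charge of Steps 1–4, and the charge of Step 5. Each of them, multiplied by the indicator of $\mathcal T$, is determined by internal randomness and by reading w.o.p. at most $R$ rewards per arm. For the first two, $R=L^5m_2$ by Lemma 4.3(b), and the conditional mean is at most $2R$. For the third, $R=2km_3$, and the conditional mean is at most $km_3/K$.

By symmetry, exchanging $\mu_i$ and $\mu_j$ exchanges the expectations for the two arms and preserves $\mathbb P[\mathcal T]$. By Lemma 2.1, the two expectations differ by at most $CL^3\sqrt R\,(\mu_i-\mu_j)$ times the larger one, up to a negligible term. This bound is trivial when $L^3\sqrt R\,(\mu_i-\mu_j)>1$. Hence, up to a negligible term,
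$$|\omega_i-\omega_j|\le L^{341}n^{3/2}(\mu_i-\mu_j).$$
Since $K^{1/10}$ exceeds every fixed power of $L$, comparison with (15) proves (14). □

## 8. The worst case drops to the minimax order

**Proposition 8.1.** $R_T^{\mathcal A}\le R_T+T^{-60}$ *on* $[0,1]^K$.

*Proof.* If the test fails, the two runs coincide. Proposition 6.1 covers passing with $\Gamma_u\ge h$. For each $u$, the event $\mathcal T$ either has probability below $T^{-100}$ or is covered by Proposition 7.4. □

**Proposition 8.2.** $R_T^{\mathcal A}\le C\sqrt{KT}$ *on* $[0,1]^K$.

*Proof.* Let $U=\sum_t(\mu^*-\Theta_t)^+$. Integrating Lemma 4.1 gives $\mathbb EU\le2L^2\sqrt T\le\sqrt{KT}$. The gap played by Thompson sampling in round $t$ is at most $(\mu^*-\Theta_t)^+$ plus the error bound for its draw in (3). So its regret up to any time $t\ge K$ is at most
$$U+CL\sqrt{Kt}. \tag{16}$$

On two kinds of instance $R_T\le C\sqrt{KT}$ already, and Proposition 8.1 suffices. First, suppose that $\mu^*\notin[3L^{-2},1-3L^{-2}]$. Then $\mu_i(1-\mu_i)\le3L^{-2}+\Delta_i$. By (3), an arm played at depth $m\ge1$ has
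$$\Delta_i\le2(\mu^*-\Theta_t)^++C/\sqrt m+CL^2/m,$$
and we sum over the rounds.

Second, suppose that fewer than $4K/L^2$ arms have gap at most $g_0$. Rounds with $\Delta_i\le2(\mu^*-\Theta_t)^+$ cost at most $2U$. In the other rounds $\Delta_i\le2L/\sqrt m$. These cost $C\sqrt{KT}$ in all for the arms of gap at most $g_0$, and at most $1+4L^2/g_0\le5\sqrt n$ for each remaining arm.

On every other instance, Lemma 2.2(b) shows that $\Xi(\mu^*+(L^2+2)h)$ counts all regular arms of gap at most $g_0$. So $L^2+1$ is ideal, and $\mathcal T$ usually holds, for every $u$. By (16) and Proposition 6.1, its complement contributes at most $C\sqrt{KT}$ to $R_T^{\mathcal A}$.

On $\mathcal T$, Step 1 costs $O(\sqrt{KT})$ in expectation by (16), and so do Steps 2 and 5 by Lemma 5.1. The other steps play gaps at most $2h$, so events of probability $\rho$ can be ignored. In Step 3, a regular arm advanced at pointer $m$ has gap at most $\sqrt{\ell/m}$, by (7). There are at most $T/\ell$ advances, and by Cauchy–Schwarz they cost $C\sqrt{KT}$.

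If Step 4 is run, $J$ usually contains an optimal arm. MOSS then costs $C\sqrt{KT}$, and the second candidate has expected gap at most $C/\sqrt n$. If Step 4 is not run, the largest pointer is at least $nL^3$: either it is $m_2$, or fewer than $K/L^4$ arms share at least $T/(2\ell)$ advances. The first candidate then has gap at most $2L/\sqrt{nL^3}$. In both cases the final arm has expected gap at most $C/\sqrt n$. □

**Theorem 8.3.** *There are absolute constants $K_0$ and $C$ with the following property. If $K\ge K_0$ and $T$ satisfies (1), there is an algorithm $\mathcal A^*$, depending on $K$ and $T$, such that $R_T^{\mathcal A^*}(\mu)<R_T(\mu)$ for every non-constant $\mu\in[0,1]^K$, and $R_T^{\mathcal A^*}(\mu)\le C\sqrt{KT}$ for every $\mu$.*

*Proof.* Let $\mathcal A^*$ run $\mathcal L$ with probability $1/T$ and $\mathcal A$ otherwise. It dominates Thompson sampling by Propositions 3.2 and 8.1. Its regret is at most $R_T^{\mathcal A}+1$, so Proposition 8.2 applies. □

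## 9. Questions

(1) Does Theorem 8.3 hold for all $T\ge K$? The upper limit in (1) lets the search absorb powers of $\ln T$. The lower limit keeps the sample sizes large enough for the binomial estimates.

(2) Can one algorithm, not knowing the horizon, be nowhere worse than Thompson sampling and have minimax order at all horizons? Step 2 depends on knowing how much exploration remains.

(3) Is there a simple index rule with both properties of Theorem 8.3?

(4) On two arms, what is the smallest worst case among algorithms whose regret is at most $R_T$ everywhere? Certificates like those of [12] could bound it at small horizons.
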